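\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\def\Reals{\mathbb{R}}
\def\sX{{\mathsf X}}
\def\sU{{\mathsf U}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cM{{\mathcal M}}
\def\cP{{\mathcal P}}
\def\cT{{\mathcal T}}
\def\E{\mathbb{E}}
\def\wh#1{\widehat{#1}}
\def\ave#1{\langle #1 \rangle}
\def\argmin{\operatornamewithlimits{arg\,min}}
\def\deq{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Relax and cancel: a direct proof of the relaxation bound\\
for online Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an online Markov decision process (MDP), an agent controls a known Markov chain while the cost function changes arbitrarily from step to step. Guan, Raginsky and Willett showed that a family of admissible relaxations, one for each state, yields a strategy whose regret is at most an average of the initial relaxations plus a stationarization error. The standard route to bounds of this kind passes through two lemmas: a performance difference lemma for each time step and a regret bound for each state. This paper proves the theorem, at full strength, with neither. The admissibility condition is applied at the \emph{next} state, inside the Poisson inequality. Summing over time gives one pointwise Bellman inequality, in which the terminal relaxation acts as the relative value function, and the theorem follows by averaging. The same observation shows that the value-function approach to online MDPs is a special case of the convex-analytic approach. As an illustration, the regret bounds for exponential weights and for its lazy version are obtained, and sharpened, in one calculation.
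\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes an agent whose actions determine both its present cost and the law of its next state \cite{Puterman}. When the cost function is fixed and known, the least achievable average cost can be found by dynamic programming, which works with relative value functions, or by linear programming (LP) over stationary state-action distributions \cite{Manne}. In the \emph{online} MDP problem of Even-Dar et al.~\cite{EvenDar} and Yu et al.~\cite{Yu}, every step has its own cost function, which the agent sees only after acting. Performance is then measured by regret against the best stationary policy in hindsight. Both classical methods have online counterparts: one can run a learning algorithm at each state and feed it relative value functions \cite{EvenDar,NeuBandit}, or run a single algorithm on the state-action distributions \cite{Zimin,Dick}.

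Guan, Raginsky and Willett \cite{GRW} brought both kinds of algorithm into the relaxation framework of Rakhlin et al.~\cite{RSS}. Their main theorem \cite[Theorem~1]{GRW} concerns the first kind, and has the form
\[
\text{expected regret} \le \text{initial relaxation} + \text{stationarization error}.
\]
Its proof follows the plan of \cite{EvenDar}. A comparison principle turns the difference between the average costs of two policies into a weighted sum of differences at individual states. A backward induction then bounds the accumulated difference at each state.

Each step is known to have a shorter proof than the one in \cite{GRW}. The comparison principle is a one-sided form of the performance difference lemma \cite{BK,KL}, which Hao et al.~\cite[Lemma~C.1]{Hao}, for example, prove in a few lines. The backward induction is the stateless regret bound of \cite[Proposition~1]{RSS}. The simplest earlier argument that we know consists of these two short proofs, joined by an exchange of sums. Jonckheere et al.~\cite[Theorem~1]{Adv2}, following Shani et al.~\cite{Shani}, present this reduction for general learning algorithms in episodic MDPs. We take this streamlined argument as our point of comparison.

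Our contribution is a proof that needs neither lemma. Admissibility bounds the agent's relative value function by a decrement of the relaxation. We insert this bound directly into the Poisson inequality, under the transition kernel, where it telescopes. What remains is a feasible point of the dual LP for the cumulative cost, and the theorem is the corresponding instance of weak duality.

Two earlier ideas are close to this one. Certifying a lower bound on average cost by a Bellman inequality is classical \cite[Section~8.8]{Puterman}; Neu et al.~\cite{NJG} and Cheng et al.~\cite{Cheng} use LP duality to study learning algorithms, and \cite{GRW} itself points out that relative value functions are Lagrange multipliers. Telescoping under the kernel occurs in regularized value iteration \cite{DPP,Vieillard}, most visibly in Kozuno et al.~\cite{Kozuno}, where the value iterate is a weighted difference of consecutive log-sum-exp potentials. There the relation is an identity built into one algorithm for a fixed discounted reward. Here it is an inequality, available for every admissible relaxation and every cost sequence.

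The paper is arranged as follows. After a summary and some notation, Section~\ref{sec:setup} describes the problem. Section~\ref{sec:main} states and proves the main theorem and relates it to the convex-analytic approach. Section~\ref{sec:example} treats explicit algorithms, and Section~\ref{sec:conclusions} concludes. The main proof appears in the text; the supplementary results, on which it does not depend, are proved in the Appendix.

\subsection{Summary of contributions}

\begin{enumerate}
\item We prove \cite[Theorem~1]{GRW}, with the same constants and no added hypothesis, by summing over time once and averaging once (Theorem~\ref{thm:main}). No auxiliary lemma or outside result is needed.
\item We show that every admissible family of state-indexed relaxations induces an admissible relaxation on the state-action polytope, with the same strategy and the same bound (Proposition~\ref{pps:lift}). Thus the first general theorem of \cite{GRW} is a special case of the second.
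\item We derive a single bound for exponential weights with arbitrary phase lengths (Theorem~\ref{thm:ew}), which implies both \cite[Theorem~3]{GRW} and \cite[Theorem~4]{GRW}.
\end{enumerate}

\subsection{Notation}

We mostly keep the notation of \cite{GRW}. The state space $\sX$ and the action space $\sU$ are finite, $\cP(\cdot)$ denotes the probability distributions on a set, and $\ave{\nu,g}$ is the mean of $g$ under $\nu$. The set of policies $P(u|x)$ is $\cM(\sU|\sX)$. For a policy $P$, a distribution $\mu\in\cP(\sX)$ and a function $g:\sX\times\sU\to\Reals$, put
\[
\mu\otimes P(x,u) \deq \mu(x)P(u|x), \qquad g(x,P) \deq \sum_{u} P(u|x)g(x,u).
\]
The transition kernel is $K(y|x,u)$, and under $\E[\,\cdot\,|x,u]$ the next state $Y$ has law $K(\cdot|x,u)$. A policy $P$ induces the kernel $K_P(y|x)\deq\sum_u P(u|x)K(y|x,u)$ on $\sX$. The MDP is \emph{unichain} if each $K_P$ has exactly one invariant distribution, denoted by $\pi_P$. Logarithms are natural.

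\section{Problem formulation}
\label{sec:setup}

Fix a unichain MDP, a horizon $T$, an initial state $X_1$, and a class $\cF$ of cost functions $f:\sX\times\sU\to\Reals$. Let $C_\cF\deq\sup_{f\in\cF}\|f\|_\infty$. The agent knows $K$ and plays the following game.
\begin{center}
\begin{tabular}{|l|}
\hline
for $t=1,\ldots,T$\\
\quad The agent computes a policy $P_t$ from $f_1,\ldots,f_{t-1}$ and draws $U_t\sim P_t(\cdot|X_t)$\\
\quad The function $f_t\in\cF$ is revealed, and the agent pays $f_t(X_t,U_t)$\\
\quad The state $X_{t+1}$ is drawn from $K(\cdot|X_t,U_t)$\\
end for\\
\hline
\end{tabular}
\end{center}
The environment is \emph{oblivious}: the sequence $f_1,\ldots,f_T$ is arbitrary, but is fixed before play begins. The policies $P_t$ are therefore deterministic. The quantity to be bounded is the expected steady-state regret
\begin{equation}\label{eq:regret}
R \deq \E\left[\sum_{t=1}^T f_t(X_t,U_t)\right] - \inf_{P\in\cM(\sU|\sX)}\sum_{t=1}^T\ave{\pi_P\otimes P,f_t}.
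\end{equation}
The difficulty is that the two terms weight the states differently, because each policy generates its own state distribution.

\section{The general regret bound for online MDPs}
\label{sec:main}

We first replace the agent's costs by their steady-state values. We then define the strategies of \cite{GRW} and prove the main theorem.

\subsection{Stationarization}

Let $\mu_t$ be the law of $X_t$, let $\pi_t\deq\pi_{P_t}$, and let $\eta_t\deq\ave{\pi_t\otimes P_t,f_t}$. Since $(X_t,U_t)$ has law $\mu_t\otimes P_t$,
\begin{equation}\label{eq:stat}
\E f_t(X_t,U_t)-\eta_t=\sum_x\big(\mu_t(x)-\pi_t(x)\big)f_t(x,P_t)\le C_\cF\|\mu_t-\pi_t\|_1 .
\end{equation}
This step is the same as in \cite{EvenDar,GRW}. The sum of the right-hand side over $t$ is the \emph{stationarization error}.

\subsection{The value-function approach}

The strategies are built from two objects. The first is a solution of the \emph{reverse Poisson inequality}.

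\begin{assumption}\label{as:Q}
For each policy $P$ and each $f\in\cF$, we are given a function $\wh Q_{P,f}:\sX\times\sU\to\Reals$ with
\begin{equation}\label{eq:RPI}
\ave{\pi_P\otimes P,f}-f(x,u)\le \E\big[\wh Q_{P,f}(Y,P)\big|x,u\big]-\wh Q_{P,f}(x,u)\qquad\text{for all }x,u,
\end{equation}
and $L\deq\sup_{P,f}\|\wh Q_{P,f}\|_\infty<\infty$.
\end{assumption}

The second is a relaxation for each state. Let $\cH_x$ be the set of all functions $\wh Q_{P,f}(x,\cdot)$ on $\sU$, and write $h^t=(h_1,\ldots,h_t)$. Functions $\wh W_{x,t}:\cH_x^t\to\Reals$, $0\le t\le T$, form an \emph{admissible relaxation at $x$} if, for all $h_1,\ldots,h_T\in\cH_x$,
\begin{subequations}\label{eq:adm}
\begin{align}
\wh W_{x,t-1}(h^{t-1})&\ge\inf_{\nu\in\cP(\sU)}\sup_{h\in\cH_x}\big\{\ave{\nu,h}+\wh W_{x,t}(h^{t-1},h)\big\},\qquad 1\le t\le T,\label{eq:adm-step}\\
\wh W_{x,T}(h^T)&\ge-\inf_{\nu\in\cP(\sU)}\sum_{t=1}^T\ave{\nu,h_t}.\label{eq:adm-end}
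\end{align}
\end{subequations}
Given such a relaxation at every state, the \emph{associated strategy} is defined recursively by
\begin{equation}\label{eq:strategy}
P_t(\cdot|x)\in\argmin_{\nu\in\cP(\sU)}\sup_{h\in\cH_x}\big\{\ave{\nu,h}+\wh W_{x,t}(h_x^{t-1},h)\big\},\qquad
Q_t\deq\wh Q_{P_t,f_t},\qquad h_{x,t}\deq Q_t(x,\cdot).
\end{equation}
The minimum is attained, since the objective is lower semicontinuous and $\cP(\sU)$ is compact.

\begin{theorem}[{\cite[Theorem~1]{GRW}}]\label{thm:main}
Let the MDP be unichain and the environment oblivious, and let Assumption~\ref{as:Q} hold. For every family of admissible relaxations \eqref{eq:adm}, the associated strategy \eqref{eq:strategy} satisfies
\begin{equation}\label{eq:main}
R\le\sup_{P\in\cM(\sU|\sX)}\sum_x\pi_P(x)\wh W_{x,0}+C_\cF\sum_{t=1}^T\|\mu_t-\pi_t\|_1 .
\end{equation}
\end{theorem}

\begin{proof}
Put $w_t(x)\deq\wh W_{x,t}(h_x^t)$. Taking $h=h_{x,t}$ at the minimizer in \eqref{eq:adm-step}, and a point mass in \eqref{eq:adm-end}, we have for all $t,x,u$
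\begin{equation}\label{eq:path}
Q_t(x,P_t)\le w_{t-1}(x)-w_t(x),\qquad\quad -\sum_{s=1}^T Q_s(x,u)\le w_T(x).
\end{equation}
Hence the inequalities \eqref{eq:RPI} for $(P_1,f_1),\ldots,(P_T,f_T)$ add up to
\begin{equation}\label{eq:key}
\sum_{t=1}^T\big(\eta_t-f_t(x,u)\big)\le\E\big[w_0(Y)-w_T(Y)\big|x,u\big]+w_T(x).
\end{equation}
Average over $(x,u)\sim\pi_P\otimes P$. Both $x$ and $Y$ then have law $\pi_P$, so $w_T$ cancels and the right-hand side becomes $\ave{\pi_P,w_0}$. Adding \eqref{eq:stat} for $t=1,\ldots,T$ and taking the supremum over $P$ gives \eqref{eq:main}.
\end{proof}

The proof does not use the finiteness of $L$ or any mixing condition, and it uses the strategy only through \eqref{eq:path}. So \eqref{eq:main}, with $w_0(x)$ in place of $\wh W_{x,0}$, holds for any strategy and any functions $w_0,\ldots,w_T$ that satisfy \eqref{eq:path}.

To interpret \eqref{eq:key}, put $\lambda=\sum_t\eta_t$, $v=-w_T$ and $c(x,u)=\sum_tf_t(x,u)+\E[w_0(Y)|x,u]$. The inequality becomes
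\[
\lambda+v(x)\le c(x,u)+\E[v(Y)|x,u]\qquad\text{for all }x,u.
\]
These are the constraints of the dual LP for the average-cost problem with cost $c$. While it plays, the agent is therefore building a certificate that no policy has average $c$-cost below $\lambda$. The certificate is its own terminal relaxation, read as a function of the state.

\begin{remark}[Comparison with the standard argument]\label{rem:compare}
After \eqref{eq:stat}, the argument described in the Introduction fixes a comparator $P$ and proves two lemmas:
\begin{align}
\eta_t-\ave{\pi_P\otimes P,f_t}&\le\sum_x\pi_P(x)\big[Q_t(x,P_t)-Q_t(x,P)\big]&&\text{for each }t,\label{eq:PDL}\\
\sum_{t=1}^T\big[Q_t(x,P_t)-Q_t(x,P)\big]&\le\wh W_{x,0}&&\text{for each }x.\label{eq:local}
\end{align}
It then sums \eqref{eq:PDL} over $t$, exchanges the two sums and applies \eqref{eq:local}; see \cite[Appendices~C and~D]{GRW}. The bracketed differences are introduced by the first lemma only to be eliminated by the second, and the invariance of $\pi_P$ is applied to each of the $T$ functions $Q_t(\cdot,P_t)$.

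The proof above never forms these differences. It has one intermediate inequality, \eqref{eq:key}, which involves no comparator, and it invokes invariance once, at the end. Both arguments start from \eqref{eq:RPI} and \eqref{eq:path}, and both contain a telescoping sum. Since \eqref{eq:PDL} and \eqref{eq:local} have short proofs, the saving is modest when counted in lines, but it consists of both lemmas and the step that joins them. Nor is \eqref{eq:PDL} proved implicitly: Appendix~\ref{app:example} gives a countable-state example in which every step from \eqref{eq:RPI} and \eqref{eq:path} to \eqref{eq:main} is valid, while \eqref{eq:PDL} is false.
\end{remark}

\subsection{The convex-analytic approach}

The second construction in \cite{GRW} uses one relaxation on the state-action polytope
\[
\cG\deq\Big\{\nu\in\cP(\sX\times\sU):\ \sum_{x,u}\nu(x,u)K(y|x,u)=\sum_u\nu(y,u)\ \text{ for all }y\Big\}.
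\]
Any $\nu\in\cP(\sX\times\sU)$ factors as $\pi\otimes P$, with $P(\cdot|x)$ arbitrary where $\pi(x)=0$, and the constraints say that $\pi K_P=\pi$. In a unichain MDP, therefore, $\cG=\{\pi_P\otimes P:P\in\cM(\sU|\sX)\}$.

Let $\cG'\subseteq\cG$. Consider functions $\wh V_t:\cF^t\to\Reals$ and points $\nu_t\in\cG'$, where $\nu_t$ depends only on $f^{t-1}$. Call them \emph{admissible for $\cG'$} if, for every cost sequence and every $1\le t\le T$,
\begin{equation}\label{eq:adm-convex}
\ave{\nu_t,f_t}+\wh V_t(f^t)\le\wh V_{t-1}(f^{t-1}),\qquad\quad
\wh V_T(f^T)\ge-\inf_{\nu\in\cG'}\sum_{s=1}^T\ave{\nu,f_s}.
\end{equation}
The agent plays a policy $P_t$ with $\nu_t=\pi_t\otimes P_t$. We recall the resulting bound, whose proof is the usual one from \cite{RSS,GRW}.

\begin{theorem}[{\cite[Theorem~2]{GRW}}]\label{thm:convex}
Let the MDP be unichain and the environment oblivious. If \eqref{eq:adm-convex} holds, then
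\[
\E\left[\sum_{t=1}^Tf_t(X_t,U_t)\right]-\inf_{\nu\in\cG'}\sum_{t=1}^T\ave{\nu,f_t}\le\wh V_0+C_\cF\sum_{t=1}^T\|\mu_t-\pi_t\|_1 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:convex}. \end{proof}

Theorems~\ref{thm:main} and~\ref{thm:convex} are proved separately in \cite{GRW}. The substitution behind \eqref{eq:key}, made one step at a time, shows that the second contains the first. Below, a function of $x$ is also regarded as a function of $(x,u)$.

\begin{proposition}\label{pps:lift}
In the setting of Theorem~\ref{thm:main}, the functions and points
\[
\wh V_t(f^t)\deq\max_{\nu\in\cG}\Big\langle\nu,\ w_t+\sum_{s=1}^t(Q_s-f_s)\Big\rangle,\qquad \nu_t\deq\pi_t\otimes P_t
\]
are admissible for $\cG$, and $\wh V_0=\sup_P\sum_x\pi_P(x)\wh W_{x,0}$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:lift}. \end{proof}

\section{Example: regret bounds for explicit algorithms}
\label{sec:example}

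Two algorithms are derived from the value-function approach in \cite{GRW}: the exponential weights scheme of \cite{EvenDar}, and a lazy version, in the spirit of \cite{Yu}, that changes its policy only between phases. We analyze them together. To control the stationarization error, assume as in \cite{EvenDar,GRW} that for some $\tau>0$
\begin{equation}\label{eq:mixing}
\|\mu K_P-\mu'K_P\|_1\le e^{-1/\tau}\|\mu-\mu'\|_1\qquad\text{for all policies $P$ and all }\mu,\mu'\in\cP(\sX).
\end{equation}
This makes the MDP unichain. Put $\kappa\deq(1-e^{-1/\tau})^{-1}$. Since $e^{1/\tau}\ge1+1/\tau$, we have $\kappa\le\tau+1$.

Choose times $0=t_0<t_1<\dots<t_M=T$. Phase $m$ is the set $\cT_m\deq\{t_{m-1}+1,\ldots,t_m\}$, its length is $\tau_m$, and $S\deq\sum_m\tau_m^2$. Given $\rho>0$, the agent plays
\begin{equation}\label{eq:ew}
P_t(u|x)\propto\exp\Big(-\frac1\rho\sum_{s\le t_{m-1}}Q_s(x,u)\Big),\qquad t\in\cT_m,
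\end{equation}
where $Q_s=\wh Q_{P_s,f_s}$ as before. We take $|\sU|\ge2$ and $L>0$, so that the value of $\rho$ below is positive and finite.

\begin{theorem}\label{thm:ew}
Under Assumption~\ref{as:Q} and \eqref{eq:mixing}, the strategy \eqref{eq:ew} with $\rho=L\sqrt{2S/\log|\sU|}$ satisfies
\[
R\le\frac54L\sqrt{2S\log|\sU|}+C_\cF\,\kappa\min\left\{2M,\ 2+\kappa\sqrt{\frac{M\log|\sU|}{2}}\right\}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:ew}. \end{proof}

With phases of length one, $M=S=T$, and the second entry of the minimum gives
\[
R\le\frac54L\sqrt{2T\log|\sU|}+C_\cF(\tau+1)^2\sqrt{\frac{T\log|\sU|}{2}}+(2\tau+2)C_\cF .
\]
This is \cite[Theorem~3]{GRW}, with the leading constant $2$ reduced to $5/4$. For general phases, the first entry gives \cite[Theorem~4]{GRW} with the same improvement.

If every phase has length at most $\ell$, then $S\le T\ell$ and $M\le T$, so $R=O(\sqrt{T\ell})$ when the other parameters are fixed. Taking $\ell$ of order $T^{1/3}$ gives the $O(T^{2/3})$ rate of \cite[Corollary~1]{GRW}. That length is best when only the first entry of the minimum is available. With the second entry, shorter phases give better rates, down to $O(\sqrt T)$.

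\section{Conclusions}
\label{sec:conclusions}

The relaxation bound for online MDPs follows from its hypotheses by one summation and one averaging. Read across states, the terminal relaxation supplies a feasible dual variable for the control problem in hindsight, so there is no need to compare policies state by state. This also places the value-function approach inside the convex-analytic one. To analyze a particular algorithm, it is enough to check \eqref{eq:path} and to bound the stationarization error.

\appendix

\section{The example in Remark~\ref{rem:compare}}
\label{app:example}

This example lies outside the finite setting, and its $Q$-functions are unbounded. Its only purpose is to separate the two arguments.

Let $\sX=\mathbb Z$ and $\sU=\{-1,+1\}$. From state $0$, action $u$ leads to state $u$. From any other state, whatever the action, the chain moves one step toward $0$ with probability $2/3$ and one step away with probability $1/3$. Under every policy, state $0$ is reached from all states and has mean return time $4$. So $\pi_P$ exists, is unique, and has $\pi_P(0)=1/4$.

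Let $v(x)=\operatorname{sgn}(x)(2^{|x|}-1)$ and $q(x,u)=\E[v(Y)|x,u]$. Then $q(0,u)=u$, and $q(x,u)=v(x)$ for $x\ne0$. Take $T=2$, let $P_1=P_2$ be the uniform policy, so that $q(\cdot,P_t)=v$, and put
\[
f_1\equiv0,\quad f_2\equiv1,\qquad Q_1=q,\quad Q_2=-q,\qquad w_0=w_2=0,\quad w_1=-v .
\]
Then \eqref{eq:RPI} for $(P_t,f_t)$ and \eqref{eq:path} hold with equality. All conditional expectations are finite sums, so \eqref{eq:key} follows as before. It involves only bounded functions, so the averaging step is valid too. However, if $P$ always plays $+1$, then \eqref{eq:PDL} at $t=1$ reads $0\le-1/4$.

\section{Proof of Theorem~\ref{thm:convex}}
\label{app:convex}

Since $\ave{\nu_t,f_t}=\eta_t$, summing \eqref{eq:adm-convex} gives
\[
\sum_{t=1}^T\eta_t\le\wh V_0-\wh V_T(f^T)\le\wh V_0+\inf_{\nu\in\cG'}\sum_{t=1}^T\ave{\nu,f_t}.
\]
Now add \eqref{eq:stat} for $t=1,\ldots,T$.

\section{Proof of Proposition~\ref{pps:lift}}
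\label{app:lift}

By \eqref{eq:strategy}, $w_t$ and $Q_1,\ldots,Q_t$ depend only on $f^t$, and $\nu_t$ depends only on $f^{t-1}$. The formula for $\wh V_0$ holds because $\cG$ consists of the measures $\pi_P\otimes P$. The second inequality in \eqref{eq:path} says that $w_T+\sum_sQ_s\ge0$, which gives the terminal condition in \eqref{eq:adm-convex}.

For the one-step condition, \eqref{eq:RPI} and the first inequality in \eqref{eq:path} give
\[
\eta_t+Q_t(x,u)-f_t(x,u)\le\E[w_{t-1}(Y)-w_t(Y)|x,u].
\]
Under any $\nu\in\cG$, the current and next states have the same law. Hence
\[
\eta_t+\ave{\nu,w_t+Q_t-f_t}\le\ave{\nu,w_{t-1}}.
\]
Adding $\ave{\nu,\sum_{s<t}(Q_s-f_s)}$ to both sides and maximizing over $\nu$, we obtain $\eta_t+\wh V_t(f^t)\le\wh V_{t-1}(f^{t-1})$.

\section{Proof of Theorem~\ref{thm:ew}}
\label{app:ew}

The tools here are standard: the variance proof of Hoeffding's lemma \cite{PLG}, and contraction estimates for slowly changing policies, as in \cite{EvenDar,NeuBandit}.

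\paragraph{One update.}
Fix a state $x$ and a phase $m$. Let $p$ be the action distribution used at $x$ in this phase, and let $g=\rho^{-1}\sum_{t\in\cT_m}Q_t(x,\cdot)$. Then $\|g\|_\infty\le b_m\deq\tau_mL/\rho$. For $\theta\in[0,1]$, put
\[
\psi(\theta)=\log\ave{p,e^{-\theta g}},\qquad p_\theta=p\,e^{-\theta g-\psi(\theta)}.
\]
Thus $p_0=p$ and, if $m<M$, $p_1$ is the distribution used at $x$ in the next phase. Differentiation gives
\[
\psi'(\theta)=-\ave{p_\theta,g},\qquad
\psi''(\theta)=\operatorname{Var}_{p_\theta}(g)\le b_m^2,\qquad
\Big\|\frac{dp_\theta}{d\theta}\Big\|_1=\big\langle p_\theta,|g-\ave{p_\theta,g}|\big\rangle\le b_m,
\]
where the last step is by Cauchy--Schwarz. Consequently,
\begin{equation}\label{eq:update}
\psi(1)\le-\ave{p,g}+\frac{b_m^2}{2},\qquad\quad\|p_1-p_0\|_1\le b_m .
\end{equation}

\paragraph{The relaxation.}
For $m=0,\ldots,M$, define
\[
w_{t_m}(x)=\rho\log\sum_u\exp\Big(-\frac1\rho\sum_{s\le t_m}Q_s(x,u)\Big)+\frac{L^2}{2\rho}\sum_{j>m}\tau_j^2 .
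\]
Up to the constant in the last term, this is the relaxation used in \cite{GRW}. At all other times, put $w_t=w_{t-1}-Q_t(\cdot,P_t)$. By \eqref{eq:update},
\[
w_{t_{m-1}}(x)-w_{t_m}(x)=-\rho\psi(1)+\frac{\rho b_m^2}{2}\ge\rho\ave{p,g}=\sum_{t\in\cT_m}Q_t(x,P_t).
\]
So the first inequality in \eqref{eq:path} holds at the last step of each phase, and it holds by definition at the other steps. The second holds because a sum of exponentials is at least each of its terms. The proof of Theorem~\ref{thm:main} now gives \eqref{eq:main}, with first term
\[
w_0=\rho\log|\sU|+\frac{L^2S}{2\rho}=\frac54L\sqrt{2S\log|\sU|}.
\]

\paragraph{The stationarization error.}
Write $\alpha=e^{-1/\tau}$, $K_t=K_{P_t}$, $\varepsilon_t=\|\mu_t-\pi_t\|_1$ and, for $t<T$, $d_t=\|\pi_{t+1}-\pi_t\|_1$. Since $\mu_{t+1}-\pi_t=(\mu_t-\pi_t)K_t$, condition \eqref{eq:mixing} gives $\varepsilon_{t+1}\le\alpha\varepsilon_t+d_t$. Summing over $t<T$ and using $\varepsilon_1\le2$, we get
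\begin{equation}\label{eq:track}
\sum_{t=1}^T\varepsilon_t\le\kappa\Big(2+\sum_{t<T}d_t\Big).
\end{equation}
Now $d_t=0$ unless $t=t_m$ with $1\le m<M$, so $\sum_td_t\le2(M-1)$. For such $t$ we also have
\[
\pi_{t+1}-\pi_t=(\pi_{t+1}-\pi_t)K_{t+1}+\pi_t(K_{t+1}-K_t).
\]
The last term has norm at most $\max_x\|P_{t+1}(\cdot|x)-P_t(\cdot|x)\|_1$, which is at most $b_m$ by \eqref{eq:update}. Hence $d_t\le\alpha d_t+b_m$, that is, $d_t\le\kappa b_m$. Since $T^2\le MS$ by Cauchy--Schwarz,
\[
\sum_{t<T}d_t\le\frac{\kappa TL}{\rho}=\kappa T\sqrt{\frac{\log|\sU|}{2S}}\le\kappa\sqrt{\frac{M\log|\sU|}{2}} .
\]
Substituting the two bounds on $\sum_td_t$ into \eqref{eq:track} gives the two entries of the minimum.

\begin{thebibliography}{99}

\bibitem{DPP} M.~G. Azar, V.~G\'omez, and H.~J. Kappen. Dynamic policy programming. \emph{Journal of Machine Learning Research}, 13:3207--3245, 2012.

\bibitem{BK} A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for Markov decision processes. \emph{Mathematics of Operations Research}, 22(1):222--255, 1997.

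\bibitem{PLG} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{Cheng} C.-A. Cheng, R.~Tachet des Combes, B.~Boots, and G.~Gordon. A reduction from reinforcement learning to no-regret online learning. In \emph{AISTATS}, 2020. arXiv:1911.05873.

\bibitem{Dick} T.~Dick, A.~Gy\"orgy, and Cs.~Szepesv\'ari. Online learning in Markov decision processes with changing cost sequences. In \emph{ICML}, 2014.

\bibitem{EvenDar} E.~Even-Dar, S.~M. Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3):726--736, 2009.

\bibitem{GRW} P.~Guan, M.~Raginsky, and R.~M. Willett. Relax but stay in control: from value to algorithms for online Markov decision processes. arXiv:1310.7300, 2013. Numbering refers to the revised version.

\bibitem{Hao} B.~Hao, N.~Lazic, Y.~Abbasi-Yadkori, P.~Joulani, and Cs.~Szepesv\'ari. Adaptive approximate policy iteration. arXiv:2002.03069, 2020.

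\bibitem{Adv2} M.~Jonckheere, C.~Mignacco, and G.~Stoltz. Policy optimization via Adv2: adversarial learning on advantage functions. \emph{Transactions on Machine Learning Research}, 2025. arXiv:2310.16473.

\bibitem{KL} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem{Kozuno} T.~Kozuno, W.~Yang, N.~Vieillard, et al. KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211, 2022.

\bibitem{Manne} A.~S. Manne. Linear programming and sequential decisions. \emph{Management Science}, 6(3):259--267, 1960.

\bibitem{NeuBandit} G.~Neu, A.~Gy\"orgy, Cs.~Szepesv\'ari, and A.~Antos. Online Markov decision processes under bandit feedback. In \emph{NIPS}, pages 1804--1812, 2010.

\bibitem{NJG} G.~Neu, A.~Jonsson, and V.~G\'omez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

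\bibitem{Puterman} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: from value to algorithms. In \emph{NIPS}, 2012.

\bibitem{Shani} L.~Shani, Y.~Efroni, A.~Rosenberg, and S.~Mannor. Optimistic policy optimization with bandit feedback. In \emph{ICML}, 2020.

\bibitem{Vieillard} N.~Vieillard, T.~Kozuno, B.~Scherrer, O.~Pietquin, R.~Munos, and M.~Geist. Leverage the average: an analysis of KL regularization in reinforcement learning. In \emph{NeurIPS}, 2020.

\bibitem{Yu} J.~Y. Yu, S.~Mannor, and N.~Shimkin. Markov decision processes with arbitrary reward processes. \emph{Mathematics of Operations Research}, 34(3):737--757, 2009.

\bibitem{Zimin} A.~Zimin and G.~Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. In \emph{NIPS}, 2013.

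\end{thebibliography}

\end{document}
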